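# Sticky Constraints Can Stabilize a Saddle Point: Tight Lower Bounds for Noisy Sticky Projected Gradient Descent in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Under $k$ linear inequality constraints, Noisy Sticky Projected Gradient Descent is known to reach an $\varepsilon$-second-order stationary point with respect to active constraints in $\tilde O(\frac1{\varepsilon^2}+\frac k{\sqrt\varepsilon})$ steps. We show that this bound is tight for the algorithm when $\varepsilon$ is small, $k\le\exp(\Theta(\varepsilon^{-1/8}))$, and the dimension is a large polynomial in $k/\varepsilon$. We construct a saddle whose escape direction is unconstrained, but at which the algorithm stays for $\Omega(\frac k{\sqrt\varepsilon}\log\frac1\varepsilon)$ steps. This holds for all step sizes up to $2/L$ and all isotropic noise of norm at most one. Without sticking, the same saddle is escaped in $O(\frac1{\sqrt\varepsilon}\log\frac k\varepsilon)$ steps. In the same regime we give lower bounds for quadratic objectives, constant momentum, and delayed release of constraints.

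## 1. Introduction

A small random perturbation lets gradient descent leave a strict saddle in time logarithmic in the dimension [6, 8]. Avdiukhin, Jin and Yaroslavtsev [1] extended this to $k$ linear inequalities using a rule from graph partitioning [2]: a constraint that becomes active is kept active forever. Their algorithm, Noisy SPGD, needs $\tilde O(\frac1{\varepsilon^2}+\frac k{\sqrt\varepsilon})$ gradient evaluations.

The second term charges a complete failed escape attempt to every constraint. This looks wasteful. If a direction of negative curvature is parallel to all constraints, one expects the noise along it to keep growing while other coordinates get stuck. We show that this expectation is false. A sticky constraint remembers whether it has been touched, and the objective can use this memory as a feedback controller that balances the iterate on the saddle.

We know of no earlier lower bound on the dependence of sticky methods on $k$. Later algorithms for stronger notions of stationarity have gradient bounds with a factor $\min\{d,k\}$ [12] or $d$ [3], where $d$ is the dimension. The hardness results of [7, 11] concern points that must also satisfy approximate KKT conditions, which [1] does not require. The closest examples are those of [5] and [13]. In [5], gradient descent is exponentially slow, but perturbations repair it. In [13], projected gradient descent converges to a saddle that can only be escaped by leaving an active constraint, and such a point is a valid output in [1].

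### 1.1. Our Contributions

**Theorem 1 (Informal)** *Fix the smoothness parameters $L,\rho$ and the initial gap $\Delta$. Let $\varepsilon$ be small, $\kappa=L/\sqrt{\rho\varepsilon}$ and $k\le\exp(\kappa^{1/4})$. There is an instance with $k$ nonnegativity constraints in dimension $\mathrm{poly}(k/\varepsilon)$ on which Noisy SPGD w.h.p. stays at one strict saddle for $\Omega(k\kappa\log\kappa)$ steps. The same instance works for all step sizes up to $2/L$ and all isotropic noise of norm at most one.*

For $k$ polynomial in $1/\varepsilon$, this matches the $k$-dependent term of [1] up to a constant factor, including its logarithm. We also bound what three natural changes can achieve. The assumptions are the same, and the dimension is polynomial in $k/\varepsilon$ and the number of steps.

- **Quadratic objectives** with bound constraints can still take $\Omega(k\kappa)$ steps.
- **Nesterov momentum**, with constant parameters and a step size of order $1/L$, can still take $\Omega(k\sqrt\kappa\log\kappa)$ steps.
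- **Releasing constraints after a delay** can be much worse than never releasing them. For step sizes of order $1/L$ and delays between a logarithm and $k\kappa/15$, the stall can last for any $T\le\exp(\kappa^{1/4})$ steps, already for $k=2$.

These bounds concern sticky projected methods. They are not oracle lower bounds for all algorithms. The polynomial in the dimension has a large degree, and we leave the case $d=O(k)$ open.

## 2. Preliminaries

An *instance* consists of a polyhedron $\mathcal M\subseteq\mathbb R^d$ given by at most $k$ inequalities, a point $\mathbf x^{(0)}\in\mathcal M$, and a function $f$ with $L$-Lipschitz gradient and $\rho$-Lipschitz Hessian. As in the analysis of [1], we require $f(\mathbf x^{(0)})-\inf_{\mathcal M}f\le\Delta$.

Following [1], a point is an *$\varepsilon$-SOSPAC* if the restriction of $f$ to the affine space of its active constraints has gradient norm below $\varepsilon$ and smallest Hessian eigenvalue above $-\sqrt{\rho\varepsilon}$ at that point.

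**Definition 2** *A point $\mathbf x$ is* stalled *if $\mathbf x\pm\mathbf e_1\in\mathcal M$ and*
$$\|\nabla f(\mathbf x)\|<\varepsilon,\qquad |f(\mathbf x)-f(\mathbf x^{(0)})|<\varepsilon^2/L,\qquad \mathbf e_1^\top\nabla^2f(\mathbf x)\mathbf e_1<-\sqrt{\rho\varepsilon}.$$

A stalled point is not an $\varepsilon$-SOSPAC, since $\mathbf e_1$ is parallel to all its active constraints.

| Notation | Value | Explanation |
|---|---|---|
| $\kappa$ | $L/\sqrt{\rho\varepsilon}$ | Time scale of one escape |
| $\gamma$ | $2\sqrt{\rho\varepsilon}$ | Negative curvature of the saddle |
| $R$ | $\sqrt{\Delta/(4\gamma)}$ | Width of the saddle |
| $T$ | | Number of steps considered |
| $\delta$ | $(\varepsilon/(kT))^2$ | Ratio between scales |
| $K$ | | A large absolute constant |

Table 1: Notation

**Standing assumptions.** All statements assume that $\varepsilon$ is below a threshold depending only on $L,\rho,\Delta$, and that
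$$1\le k\le\exp(\kappa^{1/4}),\qquad T\le\exp(2\kappa^{1/4}),\qquad d\ge\delta^{-100}.$$
In the constructions and proofs we rescale $f$ so that $L=4$. Then $\gamma=8/\kappa$ and $2/L=1/2$. We often use $kT^2\delta\le\varepsilon^2$ and $\ln(1/\delta)=O(\kappa^{1/4})$. Constants in $O(\cdot)$ in the proofs are absolute, and $o(\cdot)$ refers to $\varepsilon\to0$.

## 3. Algorithm and Hard Instance

Our bounds apply to the following scheme.

> **Algorithm 1: Sticky projected descent**
>
> Set $\mathbf x^{(-1)}=\mathbf x^{(0)}$ and freeze the constraints active there. For $t=0,1,\dots$:
>
> 1. Optionally release some frozen constraints. Let $F_t$ be the face of $\mathcal M$ on which the frozen constraints are tight.
> 2. Draw $\xi^{(t)}$ with $\|\xi^{(t)}\|\le1$. Given the past, its direction is uniform among the directions parallel to $F_t$.
> 3. Set $\mathbf y=\mathbf x^{(t)}+\beta(\mathbf x^{(t)}-\mathbf x^{(t-1)})+\xi^{(t)}$.
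> 4. Choose $\eta_t\in(0,2/L]$ and set $\mathbf x^{(t+1)}=\mathcal P_{F_t}(\mathbf y-\eta_t\nabla f(\mathbf y))$.
> 5. Freeze every constraint that is active at $\mathbf x^{(t+1)}$.

Here $\mathcal P$ is the Euclidean projection. Step sizes and noise lengths may be chosen adaptively, and the noise may be zero.

A run is *plain* if $\beta=0$ and nothing is released. Noisy SPGD is a plain run that outputs one of its iterates. Where the indices in the pseudocode of [1] differ from its text, we follow the text: gradients are taken at the current point, and a constraint is enforced as soon as it becomes active.

**The objective.** It depends on an *unstable coordinate* $U$ (the first one), a *clock* $C$, and *switches* $S_1,\dots,S_k$. The constraints are $S_j\ge0$.

Fix a smooth even function $\phi\le2$ that is nondecreasing on $[0,\infty)$, equals $z^2/2$ on $[-1,1]$, and is constant for $|z|\ge2$. Fix a smooth compactly supported $\psi$ with $\psi(z)=z$ on $[-1,1]$. Given a threshold $\theta\in[0,1]$ and smooth *signals* $p_j,a_j\colon\mathbb R\to\mathbb R$, let
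$$f=-\gamma R^2\phi(U/R)+\tfrac12\|S\|^2+G,$$
$$G=-\delta\psi(C)-\delta^4\sum_{j=1}^k\psi(S_j)\Big[p_j(C/\delta)+a_j(C/\delta)\big(\psi(U)-\delta^8\theta\big)\Big].$$
Thus $f$ is a standard saddle plus a small smooth term $G$. We use the scaled coordinates
$$c=C/\delta,\qquad s_j=S_j/\delta^4,\qquad u=U/\delta^8.$$
The starting point has $c=0$, $s_j=1$ and, unless stated otherwise, $u=\theta$.

**The idea.** The clock advances steadily and puts one switch at a time on duty. This switch alternates between two tasks.

- In a *test*, it approaches its constraint so closely that it touches when $u$ is below $\theta$.
- In a *push*, it moves $u$ slightly toward zero. A frozen switch cannot push.

So the switch brings $u$ down to about $\theta$ and then freezes. It takes $\Omega(\kappa\log\frac1\theta)$ steps for $u$ to grow back, and only then is another switch needed.

The design is inspired by control under communication constraints, where an unstable system is stabilized with a limited rate of information [14]. The extra logarithm comes from the information carried by the time of an event, as in [10]. Prescribing an objective along the trajectory of a method is also a known device [4].

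**The signals.** Let
$$w=\lceil11\ln(1/\delta)\rceil,\qquad D=140\gamma w,\qquad n=\Big\lfloor\frac{\ln(1/(4\theta))}{2\gamma w}\Big\rfloor .$$
Choose smooth functions $0\le p\le1$ and $-32\gamma\le a\le\gamma$, with first three derivatives $O(1)$, such that:

- $p=0$ on $[3,w-3]$, and $p=1$ outside $(2,w-2)$;
- $a=\gamma$ on $[2,w-2]$, and $a\ge0$ on $[0,w]$;
- $a=-32\gamma$ on $[w+1,2w-2]$, and $a=0$ outside $(1,2w-1)$.

Split $[0,\infty)$ into *cycles* of length $2w$, and group them into *rounds* of $n$ cycles. The switches *own* the rounds in cyclic order. On each cycle owned by $j$, the pair $(p_j,a_j)$ is a translate of $(p,a)$. Elsewhere it equals $(1,0)$.

## 4. Main Result

We first remove the randomness and derive the dynamics. We then analyze one cycle and combine the cycles. All proofs are in Appendix A.

**Lemma 3** *Suppose that $f$ and the constraints involve only the first $m\le3k$ coordinates. With probability at least $1-e^{-\sqrt d}$, in each of the first $T$ steps the noise changes these coordinates of $\mathbf y-\eta_t\nabla f(\mathbf y)$ by a vector of norm at most $\delta^{20}$.*

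We call such a run *quiet*. For a sequence $z_t$, write $\hat z_t=z_t+\beta(z_t-z_{t-1})$.

**Lemma 4** *Let the signals and their first three derivatives be $O(1)$, and let $u_0\in[0,1]$. Then Section 3 defines an instance. Every feasible point with $u,s_j=O(1)$ and $c=O(T^2)$ is stalled. Within this region, a quiet run satisfies*
$$c_{t+1}=\hat c_t+\eta_t+O(\delta^5),\tag{1}$$
$$u_{t+1}=\hat u_t+\eta_t\Big(\gamma\hat u_t+\sum_ja_j(\hat c_t)\hat s_{j,t}\Big)+O(\delta^{12}),\tag{2}$$
*and, for each unfrozen switch,*
$$s_{j,t+1}=\max\big\{0,\ (1-\eta_t)\hat s_{j,t}+\eta_tb_{j,t}+O(\delta^{16})\big\},\tag{3}$$
*where $b_{j,t}=p_j(\hat c_t)+\delta^8a_j(\hat c_t)(\hat u_t-\theta)$ is the* target *of the switch.*

We treat two settings together.

- **(A)** The run is plain, $T=\lfloor k\kappa\ln\kappa/8\rfloor$ and $\theta=12D$.
- **(B)** We have $\beta=0$, $k\ge2$, $\eta_t\ge10^{-3}/L$ and $\theta=1/8$. Each time a constraint is frozen, it is released after at least $K\ln(1/\delta)$ and at most $k\kappa/15$ steps.

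In both settings $12D\le\theta\le1/8$. The *time* of step $t$ is $\tau_t=\sum_{i<t}\eta_i$, and the step belongs to the cycle containing $\tau_t$. A cycle is *high* if it starts with $u\ge\theta+2D$, and *low* if it starts with $u\le\theta-2D$.

**Lemma 5** *In a quiet run in setting (A) or (B), suppose that a cycle and all earlier ones start with $u\in[\theta-5D,1]$. Then:*

1. *During the cycle, $u$ stays within $D$ of its starting value.*
2. *Only the owner can become frozen, and only if the cycle is not high.*
3. *If the cycle is high and the owner starts unfrozen, the completed cycle decreases $u$.*
4. *If the cycle is low and the owner is not released in it, the completed cycle increases $u$ by at least $\theta D/280$.*

**Lemma 6** *In a quiet run in setting (A) or (B), every cycle within the first $T$ steps starts with $u\in[\theta-5D,1]$.*

We say that a method *stalls for $T$ steps* if, with probability at least $1-e^{-\sqrt d}$, all its iterates up to step $T$ are stalled.

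**Theorem 7** *Under the standing assumptions, there is an instance with $k$ nonnegativity constraints such that:*

1. *Every plain run stalls for $T=\lfloor k\kappa\ln\kappa/8\rfloor$ steps.*
2. *Ordinary projected gradient descent with step $1/L$, started uniformly in the ball of radius $\varepsilon/L$ around $\mathbf x^{(0)}$, reaches a value below $f(\mathbf x^{(0)})-\Delta/10$ in $O(\kappa\log(d/\varepsilon))$ steps with probability at least $1-1/d$.*

Part 1 concerns all iterates, so a better stopping rule does not help.

**Corollary 8** *Fix $L,\rho,\Delta$ and the error probability. Let $k\le\exp(\kappa^{1/4})$, and let $d$ be a sufficiently large fixed power of $k/\varepsilon$. In the worst case, Noisy SPGD needs $\Omega(\frac1{\varepsilon^2}+\frac k{\sqrt\varepsilon}\log\frac1\varepsilon)$ gradient evaluations to output an $\varepsilon$-SOSPAC. If $k=\lceil\varepsilon^{-q}\rceil$ for a fixed $q>3/2$, its worst-case complexity is $\Theta(\frac k{\sqrt\varepsilon}\log\frac1\varepsilon)$.*

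The next three theorems are also under the standing assumptions.

**Theorem 9 (Delayed release)** *For $k\ge2$ and any admissible $T$, there is an instance on which every run with the following properties stalls for $T$ steps: $\beta=0$, $\eta_t\ge10^{-3}/L$, and each frozen constraint is released after at least $K\ln(1/\delta)$ and at most $k\kappa/15$ steps.*

Without constraints, momentum shortens an escape to $\tilde O(\sqrt\kappa)$ steps [9]. Constant momentum does not remove the factor $k$.

**Theorem 10 (Momentum)** *For each $\beta\in[0,1]$ and $\eta\in[10^{-3}/L,2/L]$, there is an instance on which every run with momentum $\beta$, constant step $\eta$ and no releases stalls for $T=\lfloor k\sqrt\kappa\ln\kappa/20\rfloor$ steps.*

**Theorem 11 (Quadratics)** *For $k\ge11$, there is an instance with a quadratic objective and only bound constraints on which every plain run stalls for $T=\lfloor k\kappa/8000\rfloor$ steps.*

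## Appendix A. Proofs for Section 4

### A.1. The dynamics

**Proof of Lemma 3.** The last $d-m$ coordinates are always free, so the noise direction is uniform in a space of dimension at least $d-m$. By the spherical cap bound, a given coordinate of $\xi^{(t)}$ exceeds $\delta^{21}$ in absolute value with probability at most $2\exp(-(d-m)\delta^{42}/2)$. Since $d\ge\delta^{-100}$, a union bound over $mT$ events gives failure probability at most $e^{-\sqrt d}$. Finally, the map $\mathbf y\mapsto\mathbf y-\eta_t\nabla f(\mathbf y)$ is 3-Lipschitz on the first $m$ coordinates, and $3\sqrt m\,\delta^{21}\le\delta^{20}$. ∎

**Proof of Lemma 4.** Each summand of $G$ involves at most three coordinates, and its partial derivatives of order at most three are $O(\delta)$. Hence $G$ and its first three derivatives have norm $O(k\delta)=O(\varepsilon^2)$ everywhere. Therefore
$$\|\nabla^2f\|\le4,\qquad \|\nabla^3f\|=O(\gamma/R+\varepsilon^2)\le\rho,\qquad f(\mathbf x^{(0)})-\inf f\le2\gamma R^2+O(\varepsilon^2)\le\Delta.$$
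In the stated region, all arguments of $\phi$ and $\psi$ lie in $[-1,1]$. There,
$$\partial_Cf=-\delta\big(1+O(k\delta^6)\big),\qquad \partial_Uf=-\delta^8\Big(\gamma u+\sum_ja_j(c)s_j\Big),$$
$$\partial_{S_j}f=\delta^4\big(s_j-p_j(c)-\delta^8a_j(c)(u-\theta)\big).$$
Also $\partial_U^2f=-\gamma$ and $|f|=O(\delta^2T^2)$, so the point is stalled. The projection acts on each coordinate separately. Dividing each update and its noise by the scale of the coordinate gives (1)–(3). ∎

### A.2. The controller

Here $\beta=0$, so the hats disappear. By (1), $|c_t-\tau_t|<1$. The steps whose times lie in an interval of length $\ell$ have total step size between $\ell-1$ and $\ell+1$.

Consider a stretch of steps of total size $h$ during which a switch is unfrozen. Unrolling (3), its value before the last projection is
$$\pi s_{\rm start}+(1-\pi)\bar b\pm\delta^{15},\qquad \pi=\prod_t(1-\eta_t)\le e^{-h},\tag{4}$$
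where $\bar b$ is a weighted average of its targets.

**Proof of Lemma 5.** Measure time from the start of the cycle. All switches other than the owner have signals $(1,0)$ during the cycle.

*Part 1.* While $0\le u\le2$, all targets are at most $1+\delta$, so all switches lie in $[0,2]$. By (2), the total movement of $u$ in the cycle is at most $66\gamma(2w+1)+O(T\delta^{12})\le D$. By induction on the steps, $u$ remains in $[\theta-6D,1+D]\subseteq[\theta/2,2]$.

*Part 2.* A target is at least $1-\delta$ whenever $p_j=1$. If $p_j<1$, then $a_j=\gamma$, and in a high cycle the target is at least $\delta^8\gamma D\ge\delta^9$. So it suffices to show that targets of at least $\delta^9$ throughout the cycle prevent freezing.

In (B), each step of an unfrozen switch gives $s\ge\eta_t\delta^9-O(\delta^{16})>0$.

In (A), an unfrozen switch starts the cycle with $s\ge1/2$. This follows from (4), because its targets have been at least $1-\delta$ either since the start of the run or for total step size at least 2. Applying (4) again gives $s\ge\delta^9-\delta^{15}>0$ throughout the cycle.

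*Part 3.* By part 2, the owner stays unfrozen. From time $w-1$ its target is at least $1-\delta$, so by (4) we have $s\ge1/2$ from time $w+2$. At times in $[w+2,2w-3]$ we have $a=-32\gamma$. By (2), the change of $u$ is at most
$$4\gamma(2w+1)-16\gamma(w-6)+O(T\delta^{12})<0.$$

*Part 4.* At times in $[4,w-4]$, the target of the owner is at most $-\delta^8\gamma D\le-\delta^9$. If it stayed unfrozen, (4) would give
$$s\le2e^{-(w-9)}-\delta^9\big(1-e^{-(w-9)}\big)+\delta^{15}<0.$$
So it is frozen by time $w-3$, before $a$ becomes negative, and it stays frozen for the rest of the cycle. Thus $as\ge0$ at every step. By (2), $u$ gains at least $\gamma(2w-1)\theta/2-O(T\delta^{12})\ge\gamma w\theta/2=\theta D/280$. ∎

**Proof of Lemma 6.** We use induction on the cycles, so Lemma 5 applies to all earlier ones.

*Each owner starts its round unfrozen.* By Lemma 5(2), a switch can freeze only in its own rounds.

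In (A), we have $\theta=O(\kappa^{-3/4})$, so a round has length $2wn\ge\frac3{32}\kappa\ln\kappa-O(\kappa)$. Since $\tau_T\le T/2$, no switch starts a second round.

In (B), a round has length at least $\kappa/12+1$. Two rounds of the same switch are therefore separated by at least $(k-1)\kappa/6\ge k\kappa/12$ steps, and a frozen switch is released in between.

*Upper bound.* A cycle that is not high ends with $u\le\theta+3D\le2\theta$. Now consider a maximal sequence of consecutive high cycles within a round. The owner does not become frozen during this sequence.

**Case 1.** The sequence starts the round. Then the owner is unfrozen, and every cycle of the sequence decreases $u$.

**Case 2.** The sequence starts later, and hence with $u\le2\theta$. It consists of some cycles in which the owner is frozen throughout, at most one in which it is released, and then cycles that decrease $u$. In cycles of the first kind, (2) gives
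$$u\le\big(2\theta+O(T\delta^{12})\big)e^{\gamma(2wn+1)}\le3/4.$$
The cycle with the release adds at most $D$.

In both cases $u\le1$ at the end of each cycle.

*Lower bound.* A cycle that is not low ends with $u\ge\theta-3D$. The first cycle is not low, so every maximal sequence of low cycles starts with $u\ge\theta-3D$. In (A), each cycle of the sequence increases $u$.

In (B), split the sequence into blocks of 5000 cycles. Since $n\ge5000$, a block has at most two owners. For large $K$, each of them is released at most once in the block. So at most two cycles of a block decrease $u$, by at most $D$ each, and every other cycle gains at least $D/2240$. A complete block has positive net gain, and a partial block loses at most $2D$. Hence $u\ge\theta-5D$. ∎

**Proof of Theorem 7(1) and Theorem 9.** Use settings (A) and (B), respectively. In a quiet run, Lemmas 5 and 6 keep $u$ and all $s_j$ in $[0,2]$, and $|c_t|\le T$. By Lemma 4, all iterates are stalled. Lemma 3 gives the probability. ∎

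**Proof of Theorem 7(2).** We use the coupling argument of [8]. Take two runs whose starting points differ only in $U$. Let $A_t$ be the distance between their $U$-coordinates, and let $B_t$ be the distance between their remaining coordinates.

The projection on $\mathcal M$ is nonexpansive and does not affect $U$. Also $\|\nabla^2G\|\le\gamma/8$. If both runs have $|U|\le R$ and $B_t\le A_t$, then with $\eta=1/4$,
$$A_{t+1}\ge(1+3\eta\gamma/4)A_t,\qquad B_{t+1}\le(1+\eta\gamma/4)A_t\le A_{t+1}.$$
So if both runs keep $|U|\le R$ for $t$ steps, then $A_0\le\ell_t:=2R(1+3\gamma/16)^{-t}$.

The starting points that keep $|U|\le R$ for $t$ steps thus meet each line parallel to $\mathbf e_1$ in a set of diameter at most $\ell_t$. Their probability is at most $\ell_t\sqrt d\,L/\varepsilon$. This is below $1/d$ for some $t=O(\kappa\log(d/\varepsilon))$.

Finally, $\|S_{t+1}\|\le\frac34\|S_t\|+O(k\delta)$ gives $\|S_t\|\le\varepsilon$ for all $t$. Once $|U|>R$, we have $f\le-\gamma R^2/2+O(\varepsilon^2)<f(\mathbf x^{(0)})-\Delta/10$. ∎

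**Proof of Corollary 8.** Theorem 7 gives the second term. The first term is standard for gradient descent (cf. [4]). Take $f=-2\varepsilon x_1$ with the constraint $x_1\le\Delta/(2\varepsilon)$, and start at zero. A quiet run increases $x_1$ by less than $5\varepsilon/L$ per step. It therefore needs $\Omega(L\Delta/\varepsilon^2)$ steps to reach the boundary, which contains all $\varepsilon$-SOSPACs.

For the upper bound, substituting the parameters of [1, Table 1] into the proof of [1, Theorem 5] gives $O(\chi^4\varepsilon^{-2}+k\chi^2+k\chi\varepsilon^{-1/2})$ evaluations, where $\chi=O(\log(d/\varepsilon))$. For $k=\lceil\varepsilon^{-q}\rceil$ with $q>3/2$, we have $\chi=O(\log\frac1\varepsilon)$ and the last term dominates. ∎

### A.3. Momentum

**Proof of Theorem 10.** We use Lemma 4 with $u_0=0$ and new signals and parameters. Note that $1/4000\le\eta\le1/2$.

*Prescribing the signals.* Without its error term, (1) has a solution of size $O(T^2)$ whose values $\hat c_t$ increase by at least $\eta$ per step. The error changes these values by $O(T^2\delta^5)$. We make the signals constant within distance $\eta/4$ of each error-free value. This lets us prescribe arbitrary $O(1)$ values $p_{j,t},a_{j,t}$ for step $t$, while keeping the derivatives $O(1)$.

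*Parameters.* The homogeneous part of (2) has characteristic polynomial
$$z^2-(1+\eta\gamma)\big((1+\beta)z-\beta\big).$$
It is nonnegative at 0 and negative at 1, so its roots satisfy $0\le\mu<1<\lambda$. Since $\beta\le1$, we have $(\lambda-1)^2\le\eta\gamma(2\lambda-1)$. This gives $\lambda-1\le\alpha:=4/\sqrt\kappa$. Set
$$w=\lceil K\ln(1/\delta)\rceil,\qquad D=4\alpha w,\qquad\theta=8D,\qquad n=\Big\lfloor\frac{\ln(1/(4\theta))}{\alpha w}\Big\rfloor.$$
A cycle now consists of $w$ steps, and switch $j$ owns the $j$-th group of $n$ cycles. Since $\theta=O(\kappa^{-1/4})$, we have $kwn\ge T$.

For a cycle that starts at step $t_0$ and is owned by $j$, set
$$\bar s_{j,t_0+1}=0,\qquad a_{j,t_0}=\delta,\qquad a_{j,t_0+3}=-D/\eta,\qquad a_{j,t_0+4}=\mu D/\eta.$$
All other $\bar s_{j,t}$ equal 1, and all other $a_{j,t}$ equal 0. In the very first cycle, omit the first two assignments and replace $D$ by $-\theta$ in the last two. Finally, let
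$$p_{j,t}=\big(\bar s_{j,t+1}-(1-\eta)\hat{\bar s}_{j,t}\big)/\eta.$$
We show by induction that $|u_t|\le2$ in a quiet run.

*The switches.* For an unfrozen switch, the deviation $e_t=s_{j,t}-\bar s_{j,t}$ satisfies, before projection,
$$e_{t+1}=(1-\eta)\hat e_t+\eta\delta^8a_{j,t}(\hat u_t-\theta)+O(\delta^{16}).$$
The characteristic roots are either complex with squared modulus $(1-\eta)\beta$, or real and in $[0,1-\eta]$. Hence the response to a unit input is at most $(i+1)(1-\eta)^{i/2}$ after $i$ steps.

It follows that $e_t=O(\delta^8)$, so only the owner can freeze, and only at the test iterate $t_0+1$. For large $K$, the inputs from earlier cycles have decayed by then, and the value before projection is
$$\eta\delta^9(\hat u_{t_0}-\theta)+O(\delta^{12}).\tag{5}$$

*The unstable coordinate.* Put $\zeta_t=u_t-\lambda u_{t-1}$, so $\zeta_0=0$. By (2),
$$\zeta_{t+1}=\mu\zeta_t+\eta\sum_ja_{j,t}\hat s_{j,t}+O(\delta^{12}).$$
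The test contributes an input $O(\delta)$. If the owner is unfrozen after the test, it contributes the inputs $-D$ and $\mu D$, up to $O(\delta^8)$. The second input cancels the effect of the first on $\zeta$. A frozen owner contributes neither. Therefore
$$u_t=\lambda u_{t-1}+O(T\delta),$$
with an additional term $-D$ at $t=t_0+4$ whenever the owner is unfrozen. In the first cycle, the additional term is $+\theta$. The errors sum to $O(T^2\delta)=o(D)$ over the run.

In particular, $|\hat u_{t_0}-u_{t_0}|\le D/2$. By (5), an unfrozen owner freezes if $u_{t_0}<\theta-D$, and does not freeze if $u_{t_0}>\theta+D$.

*The invariant.* The first cycle brings $u$ from 0 to within $D$ of $\theta$. A later push requires $u_{t_0}\ge\theta-D$, so afterwards $u\ge\theta-3D>0$.

A cycle with a push changes $u$ by at most $2\alpha w-D+o(D)<0$, and never raises it by more than $D$. When the owner freezes, we have $u_{t_0}\le\theta+D$. For the rest of its round, $u\le2\theta e^{\alpha wn}\le1/2$. Thus $|u|\le2$ throughout, and Lemmas 3 and 4 finish the proof. ∎

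### A.4. Quadratic objectives

**Proof of Theorem 11.** A quadratic cannot contain the signals of Section 3, so we generate them with further sticky coordinates. Let $J=\lfloor(k-3)/8\rfloor$, $\Lambda=1/(100\gamma)$ and $w=\lceil11\ln(1/\delta)\rceil=o(\Lambda)$.

Round $j\in\{0,\dots,J-1\}$ consists of the times $\tau\in[j\Lambda,(j+1)\Lambda)$. Since $J\ge k/18$, these rounds cover all $T$ steps. Set
$$h_{j,1}=j\Lambda+2,\qquad h_{j,2}=h_{j,1}+3w,\qquad h_{j,3}=j\Lambda+\Lambda/2.$$
Each true coordinate is the product of a variable below and its scale. The first coordinate is $U=\delta^8u$.

| Variable | Scale | Initial value | Constraint |
|---|---|---|---|
| $u$ | $\delta^8$ | $1$ | $-R\le\delta^8u\le R$ |
| $c$ | $\delta$ | $0$ | $\delta c\le1$ |
| $r_{j,i},\ r'_{j,i}$ for $i=1,2,3$ | $\delta^2$ | $h_{j,i},\ h_{j,i}+1$ | both $\ge0$ |
| $s_j$ | $\delta^6$ | $1/2$ | $s_j\ge0$ |
| $v_j,\ v'_j$ | $\delta^7$ | $1/2,\ 1/2$ | only $v_j\ge0$ |

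There are $8J+3\le k$ constraints. Put $\sigma_{j,i}=r'_{j,i}-r_{j,i}$ and $P_j=1+\frac12\sigma_{j,1}-2\sigma_{j,2}+\sigma_{j,3}$. The objective is
$$\begin{aligned}f={}&-\delta^2c+\frac{\delta^4}2\sum_{j,i}\big[(r_{j,i}-h_{j,i}+c)^2+(r'_{j,i}-h_{j,i}-1+c)^2\big]\\&+\frac{\delta^{12}}2\sum_j\big(s_j-P_j-\delta^5(u-1)\big)^2+\frac{\delta^{14}}2\sum_j\big[(v_j-1+s_j)^2+(v'_j-1+s_j)^2\big]\\&+\delta^{16}\gamma\Big(-\frac{u^2}2+8u\sum_j(v_j-v'_j)\Big).\end{aligned}$$

In true coordinates, its Hessian is within $O(k\delta)$ of a diagonal matrix with first entry $-\gamma$ and other entries in $\{0,1\}$. Completing the squares in $v_j,v'_j$ gives $f\ge-\delta-\gamma R^2/2-J(8\gamma\delta R)^2$ on $\mathcal M$. So this is an instance.

Feasible points with $c,r,r'=O(T)$ and $P,s,v,v',u=O(1)$ have gradient $O(\delta)$ and value $O(T\delta^2)$, so they are stalled. We show by induction on the steps that a quiet run keeps these bounds, with $0\le u\le2$.

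**Step 1: the signals.** Write $z^+$ for the next value of an unfrozen variable before projection. The clock satisfies $c^+=c+\eta(1+O(\delta))+O(\delta^{19})$, so $c=\tau+o(1)$.

For an unfrozen $r=r_{j,i}$, the lag $l=r-h_{j,i}+c$ starts at zero and satisfies
$$r^+=r-\eta l+O(\delta^8),\qquad l^+=(1-\eta)l+\eta(1+O(\delta))+O(\delta^8).$$
Hence $-O(T\delta^8)\le l\le2$, and $r$ is nonincreasing up to a total error $O(T^2\delta^8)\le\delta^7$. The same holds for $r'$, with $h_{j,i}+1$ in place of $h_{j,i}$.

While both are unfrozen, $r'-r=1+O(T\delta^8)$. So $r$ freezes no later than $r'$, and from then on $\sigma_{j,i}=r'$. By the lag bounds, both are unfrozen up to time $h_{j,i}-1$, and both are frozen from time $h_{j,i}+4$. Thus $\sigma_{j,i}$ is within $O(\delta^7)$ of a sequence that falls monotonically from 1 to 0 between these times.

Consequently, $P_j$ is within $O(\delta^7)$ of a sequence $\bar P_j$ that takes the successive levels $\frac12,0,2,1$. Its three transitions are monotone and occur in the intervals $[h_{j,i}-1,h_{j,i}+4]$.

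**Step 2: the push.** Drop the index $j$. Up to noise $O(\delta^{13})$,
$$\begin{aligned}s^+&=(1-\eta)s+\eta\big(P+\delta^5(u-1)-\delta^2(v+v'-2+2s)\big),\\ v^+&=(1-\eta)v+\eta(1-s-8\gamma\delta^2u),\\ v'^+&=(1-\eta)v'+\eta(1-s+8\gamma\delta^2u).\end{aligned}$$
These are averaging recursions as in (4). They give $0\le s\le2+O(\delta)$ and $|v|,|v'|\le1+O(\delta)$. While $v$ is unfrozen, $v-v'=O(\delta)$. Therefore $|v-v'|\le1+O(\delta)$ at all times.

The variable $v$ can freeze only after $s$ has exceeded $3/4$. By then $\bar P$ has exceeded $2/3$. It stays above $2/3$, so $s$ never freezes afterwards. This leaves two cases.

**Case 1: $s$ freezes.** Then $v$ never freezes, and $v-v'=O(\delta)$ at all times.

**Case 2: $s$ does not freeze.** After time $h_2$, the variable $s$ relaxes to 2, so $v$ freezes and $v'$ relaxes to $-1$. After time $h_3$, the variable $s$ relaxes to 1 and $v'$ to 0. Each relaxation reaches accuracy $O(\delta)$ within time $w$. Thus $v-v'=1+O(\delta)$ at times in $[h_2+3w,h_3-1]$, and $v-v'=O(\delta)$ outside $[h_2-1,h_3+3w]$.

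**Step 3: the test.** Put $y=2-v-v'$ and $\eta'=\eta(1+2\delta^2)\le1$. While $s$ and $v$ are unfrozen, we have, up to noise $O(\delta^{13})$,
$$y^+=(1-\eta)y+2\eta s,\qquad s^+=(1-\eta')s+\eta\big(\delta^2y+P+\delta^5(u-1)\big).$$
Since $y$ starts at 1 and $s\ge0$, we get $y\ge-\delta^{12}$. The round starts with $s=\frac12+O(\delta)$.

Suppose that $u\ge9/8$ throughout the round. While $v$ is unfrozen,
$$s^+\ge(1-\eta')s+\eta'\delta^5/10-O(\delta^{13}).$$
So $s$ stays positive, and Case 2 occurs.

Suppose instead that $u\le7/8$ throughout the round and that $s$ does not freeze. At times in $[h_1+4,h_2-1]$, we have $\bar P=0$ and $v$ is unfrozen. There the quantity $z=s+2\delta^2y$ satisfies
$$z^+\le(1-\eta/2)z-\eta\delta^5/10+O(\delta^{13}).$$
It starts below 1, and these steps have total size at least $2w$. So it ends below $-\delta^5/6$, which contradicts $s\ge0$ and $y\ge-\delta^{12}$. Hence Case 1 occurs.

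**Step 4: the invariant.** During round $j$, all other rounds $j'$ have $v_{j'}-v'_{j'}=O(\delta)$. Therefore
$$u^+=u+\eta\gamma\big(u-8(v_j-v'_j)\big)+O(k\delta).$$
The errors sum to $O(kT\delta)=o(1)$. Since $\gamma\Lambda=1/100$, the variable $u$ moves by at most $1/8$ within a round.

- If the round starts with $u\ge5/4$, Case 2 occurs. The change of $u$ is at most $2\gamma\Lambda-8\gamma\Lambda/2+o(1)<0$.
- If the round starts with $5/8\le u\le3/4$, Case 1 occurs. The change of $u$ is at least $\gamma\Lambda/2-o(1)>0$.

Hence every round starts with $u\in[5/8,11/8]$, and $u\in[1/2,3/2]$ at all times. This closes the induction, and Lemma 3 gives the probability. ∎
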